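# SQUARED MULTIGRID PRECONDITIONERS FOR PDE-CONSTRAINED OPTIMIZATION: SHARP ITERATION COUNTS FOR ROUGH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Widely used preconditioners for elliptic control problems approximate a Schur complement by applying a few multigrid V-cycles twice. We determine the worst-case exponent of their iteration count for diffusion equations with rough coefficients. The setting is the unit square or cube, with uniform $\mathbf Q_1$ meshes, Jacobi smoothing, exact mass matrix solves and fixed regularization. On every sufficiently fine mesh there is a coefficient, arbitrarily close to 1, for which the V-cycle converges almost as fast as for the Laplacian, while MINRES and projected conjugate gradients need $h^{-2d/(d+1)+o(1)}$ iterations for the worst data. No spectrally equivalent preconditioner can give a larger exponent. The same exponent is attained along a sequence of meshes by a Baire-generic continuous coefficient of small contrast. The results hold for any number $o(|\log h|)$ of V-cycles, and for both the Rees–Dollar–Wathen and the Pearson–Wathen approximation.

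**Key words.** PDE-constrained optimization, preconditioning, multigrid, Krylov subspace methods, lower bounds

**AMS subject classifications.** 49M25, 65F08, 65F10, 65N55

## 1. Introduction.

We study the distributed control problem

$$\min_{u,f}\ \tfrac12\|u-\hat u\|_{L_2(\Omega)}^2+\beta\|f\|_{L_2(\Omega)}^2, \tag{1.1}$$

$$\text{subject to}\quad -\nabla\cdot(a\nabla u)=f+f_0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.2}$$

where $\Omega=(0,1)^d$ and $d\in\{2,3\}$. The target $\hat u$, the source $f_0$ and the parameter $\beta>0$ are given.

Let $K$ and $M$ be the stiffness and mass matrices on a mesh of size $h$. Rees, Dollar, and Wathen [14] proposed two preconditioners for this type of problem, one for MINRES and one for projected conjugate gradients (PPCG). Both are built from $KM^{-1}K$, and both have mesh-independent eigenvalue bounds when $K$ is inverted exactly. In practice $K^{-1}$ is replaced by a few V-cycles. The principle put forward in [14] is that a good preconditioner for the state equation is the only problem-specific ingredient required. The refinement of Pearson and Wathen [13], which replaces $K$ by $K+(2\beta)^{-1/2}M$, is implemented in the same way.

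We determine how many iterations this principle can guarantee. Put

$$\gamma=\frac{2d}{d+1},\qquad\text{so that }\gamma=\tfrac43\text{ in two dimensions and }\gamma=\tfrac32\text{ in three.}$$

Any spectrally equivalent preconditioner for the state equation gives at most $h^{-\gamma}$ iterations, up to a logarithm. Our main result is that the ordinary V-cycle attains this exponent. It does so for coefficients arbitrarily close to 1 for which it is a uniformly convergent solver of the state equation. Since $\gamma>1$, it would then be asymptotically cheaper to replace multigrid by an accurate unpreconditioned iteration.

The lower bound concerns exact arithmetic, exact mass matrix solves, Jacobi smoothing and worst-case data. The coefficient depends on the mesh in Theorem 5.2. In Corollary 5.3 it is a fixed generic continuous function of small contrast, and the bound holds along a sequence of meshes. We make no such claim for a fixed smooth coefficient, so there is no conflict with the computations for Poisson's equation in [14].

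The closest earlier work is that of Braess and Peisker [4]. They observed that spectral equivalence need not survive squaring, and that an inner iteration should therefore contract in $L_2$. Other differences between convergence in energy and in other norms are studied in [3], [15], [17], and multigrid with oscillatory coefficients is studied in [9]. A large condition number does not imply slow Krylov convergence, however, because eigenvalues may cluster. We know of no earlier polynomial lower bound in $h^{-1}$ for the iteration counts of these solvers.

Ruling out clustering is the main part of the proof. For this we adapt a resampling idea from the theory of Minami's estimate for random Schrödinger operators [12], [8], [11]. We also use oscillating test functions, as in homogenization, and logarithmic potentials, whose role in Krylov convergence is described in [2].

Section 2 describes the solvers and proves the upper bound. In section 3 we show that a small oscillation in $a$ creates many very large and very small eigenvalues. In section 4 we spread these eigenvalues out. The main results follow in section 5, and section 6 concludes.

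## 2. Formulation and structure.

We call a measurable coefficient *admissible* if $0.95\le a\le1.05$. Let $V_l\subset H_0^1(\Omega)$ be the $\mathbf Q_1$ space on the uniform mesh of size $h_l=2^{-l}$. The finest level is $L$, with $h=h_L$ and $N=\dim V_L\le h^{-3}$. The discrete optimality system is

$$\begin{bmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{bmatrix}\begin{bmatrix}\mathbf f\\ \mathbf u\\ \lambda\end{bmatrix}=\begin{bmatrix}0\\ \mathbf b\\ \mathbf c\end{bmatrix}, \tag{2.1}$$

where $\mathbf b$ and $\mathbf c$ represent $\hat u$ and $f_0$. Its Schur complement is $\mathcal S=KM^{-1}K+\frac1{2\beta}M$.

Fix $\alpha\ge0$, let $\tilde K$ be a symmetric positive definite approximation of $K+\alpha M$, and put $\tilde{\mathcal S}=\tilde KM^{-1}\tilde K$. The choice $\alpha=0$ is that of [14], and $\alpha=(2\beta)^{-1/2}$ is that of [13]. We consider two solvers, both started from zero:

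- MINRES for (2.1), with preconditioner $\operatorname{diag}(2\beta M,M,\tilde{\mathcal S})$.
- PPCG with the constraint preconditioner of [14], for $f_0=0$. This is the conjugate gradient method for $2\beta\mathcal S\mathbf u=\mathbf b$ with preconditioner $2\beta\tilde{\mathcal S}$.

To define the V-cycle, let $K_l$ be the Galerkin matrix of $K+\alpha M$ on $V_l$, $D_l$ its diagonal, and $I_l$ the inclusion $V_{l-1}\to V_l$. Fix $\nu\ge1$, $0<\omega\le1$, and a coarsest level $l_0\ge1$ with $\alpha h_{l_0}^2\le1$. Set $S_l=(I-\omega D_l^{-1}K_l)^\nu$ and

$$B_{l_0}=K_{l_0}^{-1},\qquad B_l=(I-S_l^2)K_l^{-1}+S_lI_lB_{l-1}I_l^TS_l^T. \tag{2.2}$$

The error propagation matrix is $E=I-B_LK_L$, and $k$ cycles give

$$\tilde K^{-1}=(I-E^k)K_L^{-1}. \tag{2.3}$$

**Throughout, $k=k(h)\ge1$ is a given sequence with $k=o(L)$.** This includes the geometric cycles of [14].

We write $X\lesssim Y$ if $X\le CY$, and $X\lessapprox Y$ if $X\le h^{-o(1)}Y$ as $h\to0$. These bounds may depend on the fixed parameters, but are uniform over admissible coefficients. The $L_2$ norm is $\|\cdot\|$. We put $A=M^{-1}K_L$ and $\|v\|_A^2=(Av,v)$. Adjoints and singular values $s_1\ge s_2\ge\cdots$ refer to the $L_2$ inner product.

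The element matrix of the Laplacian is at most $3/2$ times its diagonal. Our assumptions therefore give $K_l\le1.8D_l$ for $l>l_0$, so Jacobi is a convergent smoother. The operator $E$ is self-adjoint and nonnegative in the energy inner product. We use two standard bounds:

$$\|E\|_A\le1-\frac1{CL}\ \text{ for admissible }a,\qquad \|E\|_A\le\eta_0<1\ \text{ for constant admissible }a. \tag{2.4}$$

The first is the regularity-free estimate of [6]. For the second, see [5].

Put $\zeta=\mathrm i(2\beta)^{-1/2}-\alpha$ and

$$Y_+=\tilde K^{-1}K_L\,(I+\zeta A^{-1}),\qquad Y_-=Y_+^{-1},\qquad \sigma_i=s_i(Y_+).$$

With $B=\tilde K^{-1}M$ we have $Y_+Y_+^*=B(M^{-1}\mathcal S)B$. Hence the eigenvalues of $\tilde{\mathcal S}^{-1}\mathcal S$ are the numbers $\sigma_i^2$. The factor $I+\zeta A^{-1}$ and its inverse are uniformly bounded. For the choice (2.3), therefore,

$$s_i(Y_\pm)\asymp s_i(q_\pm(E)),\qquad q_\pm(t)=(1-t^k)^{\pm1}. \tag{2.5}$$

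Let $\iota(a,h)$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $|p(\sigma_i^2)|\le\frac12$ for all $i$.

**LEMMA 2.1.** *There is a target for which PPCG needs at least $\iota(a,h)$ iterations to halve the $\mathcal S$-norm of the error. There is a source for which, with $\hat u=0$, MINRES needs at least $2\iota(a,h)$ iterations to halve the preconditioned residual.*

*Proof.* For a symmetric matrix $H$ and a given degree, some unit vector $v$ satisfies

$$\min_{p(0)=1}\|p(H)v\|=\min_{p(0)=1}\|p(H)\|.$$

This is Greenbaum's theorem [10], and follows from the minimax theorem applied to the spectral weights of $v$. Since $\mathbf b$ is arbitrary, it proves the first claim.

The symmetrically preconditioned form of (2.1) is $\left[\begin{smallmatrix}I&C^T\\C&0\end{smallmatrix}\right]$, where $CC^T$ has eigenvalues $\sigma_i^2$. The lower right block of a polynomial $p$ in this matrix is $\tilde p(CC^T)$, with $\tilde p(0)=p(0)$ and $\deg\tilde p\le\frac12\deg p$. Since $\mathbf c$ is arbitrary, the second claim follows in the same way. ∎

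The $i$th smallest eigenvalue of $A$ is $\gtrsim i^{2/d}$, and $\|A\|\lesssim h^{-2}$. Writing $Z=A^{-1/2}(A^{1/2}ZA^{-1/2})A^{1/2}$, we obtain for every operator $Z$

$$s_i(Z)\lesssim\|Z\|_A\,h^{-1}i^{-1/d}. \tag{2.6}$$

**PROPOSITION 2.2.** *Let $a$ be admissible, and let $\tilde K$ be any symmetric matrix with $\Gamma^{-1}K_L\le\tilde K\le\Gamma K_L$. Then $\iota(a,h)\lesssim\Gamma^2h^{-\gamma}$. For all data, both solvers reach a relative tolerance $\mathrm{tol}\le\frac12$ within $C\Gamma^2h^{-\gamma}\log(\Gamma/(h\,\mathrm{tol}))$ iterations.*

*Proof.* By (2.6), $\sigma_i\lesssim\Gamma h^{-1}i^{-1/d}$ and $\sigma_N\gtrsim h/\Gamma$. As in [1], multiply $\prod_{i\le j}(1-t/\sigma_i^2)$ by a Chebyshev polynomial for $[\sigma_N^2,\sigma_{j+1}^2]$. The product $p$ is at most $\mathrm{tol}$ in modulus on the spectrum with degree

$$j+C\Gamma^2h^{-2}j^{-1/d}\log(2/\mathrm{tol}).$$

Take $j\asymp h^{-\gamma}$. The eigenvalues relevant to MINRES are 1 and the solutions of $t(t-1)=\sigma_i^2$. For these use $(1-t)p(t(t-1))$, with the tolerance for $p$ reduced by a factor $C\Gamma/h$. ∎

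## 3. The V-cycle with an oscillatory coefficient.

For $l_0<j<L$, let $E^{(j)}$ be the cycle obtained by setting $B_j=0$ in (2.2). We say that a matrix has *range* $\ell$ if it couples only nodes at distance at most $\ell$, and each entry depends only on the values of $a$ within distance $\ell$ of its nodes. A dot denotes differentiation with respect to the coefficient in a direction $\dot a$.

**LEMMA 3.1.** *For admissible coefficients the following hold.*

(i) *If $|v^T\dot K_lv|\le\epsilon_l\,v^TK_lv$ for all $v$ and $l$, then $\|\dot E\|_A\lesssim\sum_l\epsilon_l$. In bounded directions, the first and second derivatives of $E$ and $E^{(j)}$ have energy norm $\lessapprox1$.*

(ii) *$\|E^{(j)}\|_A\le1$, the range of $E^{(j)}$ is $\lesssim2^{-j}$, and $\operatorname{rank}(E-E^{(j)})\le2^{dj}$.*

(iii) *Adding a constant $t$ to $a$ on one fine element changes $Y_+Y_+^*$ by a matrix of rank at most $\rho$, where $\rho\lessapprox1$. The entries of $Y_+Y_+^*$ are rational in $t$, with numerators and a common denominator of degree $\lessapprox1$.*

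*Proof.* Regard $K_l$, $D_l^{-1}$ and $B_l$ as maps between the energy space and its dual. They have norm $\lesssim1$, and the derivatives of the first two have norm $\lesssim\epsilon_l$. Moreover $\|S_l\|_A\le1$, and $(I-S_l^2)K_l^{-1}$ is a fixed polynomial in $D_l^{-1}$ and $K_l$. Differentiating (2.2) therefore gives $\|\dot B_l\|\le\|\dot B_{l-1}\|+C\epsilon_l$ in these norms. A second differentiation gives the bound $CL^2$ for second derivatives. This proves (i).

Part (ii) follows by induction in (2.2), which preserves $0\le B_l\le K_l^{-1}$ and adds $O(h_l)$ to the range at level $l$.

In (iii), each $K_l$ and $D_l$ changes affinely in at most $2^d$ rows and columns. These matrices and their inverses occur $O(kL)$ times in the recursive expression for $Y_+Y_+^*$. Each occurrence adds $O(1)$ to the rank and to the degree. ∎

Let $\mathcal N(Z,y)$ be the number of singular values of $Z$ greater than $y$. By (2.4)–(2.6), $\mathcal N(Y_\pm,y)\lessapprox(hy)^{-d}$. For a constant coefficient this bound can be improved by a power of $y$.

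**PROPOSITION 3.2.** *There is $\kappa>0$ such that, for constant admissible $a$ and $y\ge1$,*

$$\mathcal N(Y_\pm,y)\lesssim y^{-\kappa}(hy)^{-d}.$$

*Proof.* Write $|v|_s=\|A^{s/2}v\|$. With the convention $S_{l_0}=0$, (2.2) gives

$$I-E=\sum_{l=l_0}^LW_lW_l^\dagger,\qquad W_l=S_LI_L\cdots S_{l+1}I_{l+1}(I-S_l^2)^{1/2},$$

where $\dagger$ denotes the energy adjoint.

On each level the discrete sine functions diagonalize the stiffness, mass and smoothing matrices. Under inclusion, distinct sine functions become combinations of disjoint sets of finer ones. Each smoother multiplies the coefficients by numbers of modulus at most 1. Consequently, for $v\in V_l$,

$$|W_lv|_{5/4}\le|v|_{5/4}\lesssim\|v\|_{H^{5/4}}\lesssim2^{l/4}|v|_1,$$

$$|W_lv|_0\le\|(I-S_l^2)^{1/2}v\|\lesssim2^{-l}|v|_1.$$

The middle inequality of the first line follows by interpolation, since the Ritz projection is bounded from $H_0^1$ to $|\cdot|_1$ and from $H^2\cap H_0^1$ to $|\cdot|_2$. The inequality after it is the fractional inverse inequality [7].

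Let $\Pi_i$ be the spectral projection of $A$ for $[4^i,4^{i+1})$. The two estimates give $\|\Pi_iW_l\|_A\lesssim2^{-|i-l|/4}$, and hence

$$\|\Pi_i(I-E)\Pi_{i'}\|_A\lesssim2^{-|i-i'|/5}.$$

By the Schur test, $E$ is uniformly bounded in $|\cdot|_{5/6}$. Interpolating with (2.4), we find that $E$ is a uniform strict contraction in $|\cdot|_{1-\kappa}$ for some $\kappa>0$. Thus $q_\pm(E)$ are uniformly bounded in that norm. The argument for (2.6) now gives $s_i(q_\pm(E))\lesssim(h^{-1}i^{-1/d})^{1-\kappa}$, and (2.5) implies the claim. ∎

We next show that an arbitrarily small oscillation removes this improvement. Let $\chi(x_1)$ be the piecewise linear function whose values at $0,h,2h,3h,\dots$ are $0,1,0,-1,\dots$, with period $4h$. Then $h\chi'=\pm1$. For a cube $Q\subset\Omega$ that is a union of elements of level $L-2$, put

$$a_{Q,t}=a_0(1+t\,h\chi'\,1_Q). \tag{3.1}$$

Here $a_0\in(0.95,1.05)$ is a constant and $0\le t\le t_0$. The number $t_0>0$ is fixed and small enough for (3.1) to be admissible.

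**PROPOSITION 3.3.** *Fix $\delta>0$ and put $\vartheta=h^\delta$. If $Q$ has side $\asymp\vartheta$ and $a=a_{Q,t_0}$, then*

$$\mathcal N(Y_\pm,y)\gtrapprox\vartheta^d(hy)^{-d}\qquad\text{for }\vartheta^{-1}\le y\le\vartheta^2/h.$$

*Proof.* Place $\asymp(\vartheta/\ell)^d$ disjoint cubes of side $\ell\gg h$ in $Q$. In each, place a scaled copy of a fixed nonzero function in $C_c^\infty((0,1)^d)$. Let $g$ be any linear combination of these copies, normalized so that $\varphi=\Delta g$ has $\|\varphi\|=1$.

Let $\psi\in V_L$ interpolate $\chi\varphi$, so that $\|\psi\|\lesssim1$. Define $z\in V_L$ by

$$(z,v)_A=\frac{a_0t_0}{h}(\varphi,\partial_1v)\qquad\forall v\in V_L.$$

Then

$$\|z\|_A\asymp h^{-1},\qquad\|Az\|\lesssim(h\ell)^{-1}. \tag{3.2}$$

For the lower bound, test with the interpolant of $\partial_1g$ and use $(\Delta g,\partial_1^2g)=\|\nabla\partial_1g\|^2\asymp1$. The bound on $Az$ follows by integration by parts. Below, $O(1/\ell)$ for a function refers to its energy norm.

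*Smoothing.* At a node inside $Q$, let $a_\pm$ be the coefficient on its two sides in the $x_1$ direction, and let $\chi_\pm$ be the neighboring values of $\chi$. The pattern (3.1) gives $a_-\chi_-+a_+\chi_+=0$. The stiffness stencil applied to $\chi$ therefore gives $h^{d-2}(a_-+a_+)\chi$, and its diagonal entry is $\frac43h^{d-2}(a_-+a_+)$.

Freezing $\varphi$ on each stencil produces an $L_2$ error $O(h/\ell)$ in a Jacobi step, and the shift $\alpha$ contributes $O(h^2)$. With $S=S_L$, the inverse inequality gives

$$S\psi=\mu\psi+O(1/\ell),\qquad\mu=(1-3\omega/4)^\nu\in(0,1).$$

Also $\|Sz-z\|_A\lesssim h\|Az\|$, so $Sz=z+O(1/\ell)$.

*Coarse grid correction.* We have $\|\psi-\chi\varphi\|_{H^1}\lesssim1/\ell$, and $a\chi'=a_0(\chi'+t_0/h)$ in $Q$. For $v\in V_{L-1}$ with $\|v\|_A=1$, it follows that

$$(\psi-z,v)_A=a_0\int\chi'\varphi\,\partial_1v+O(1/\ell)=-a_0\int\chi\,\partial_1\varphi\,\partial_1v+O(1/\ell)=O(1/\ell).$$

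We integrated by parts on each element of level $L-1$. There $\partial_1v$ is independent of $x_1$, and $\chi$ vanishes at both ends. Thus $P\psi=Pz+O(1/\ell)$, where $P$ is the energy projection onto $V_{L-1}$.

*The cycle.* By (2.2), $E=S^2-STPS$, where $T=B_{L-1}K_{L-1}$ has energy norm at most 1. Hence

$$E\psi=\mu^2\psi-\mu STPz+O(1/\ell),\qquad(I-E)z=STPz+O(1/\ell),$$

and so

$$(E-\mu^2)\psi=-\mu(I-E)z+O(1/\ell). \tag{3.3}$$

For $q=q_\pm$, put $q_1(t)=(q(t)-q(\mu^2))/(t-\mu^2)$. On the spectrum of $E$ this function has one sign, and $\mu^{2k}\le|q_1|\lessapprox1$. Since $k=o(L)$, we have $\mu^{2k}\gtrapprox1$. Apply $q_1(E)$ to (3.3) and take the energy inner product with $z$. If $\ell/h\ge\vartheta^{-1}$, then (2.4) and (3.2) give

$$|(q(E)\psi-q(\mu^2)\psi,Az)|\gtrapprox h^{-2},\qquad\text{and hence}\qquad\|q(E)\psi\|\gtrapprox\ell/h.$$

This holds for every normalized $g$, so the linear map $g\mapsto\psi$ is injective. Its image has dimension $\asymp(\vartheta/\ell)^d$. Choosing $\ell=h^{1-o(1)}y$ and applying the minimax principle and (2.5) completes the proof. ∎

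## 4. Distribution of the eigenvalues.

As $t$ increases from $0$ to $t_0$ in (3.1), many singular values must cross each large level $y$. We shall use many cubes $Q$, and choose the amplitude in each so that many singular values are moving near a prescribed level. The next lemma shows that moving singular values can be kept apart.

Call $\sigma_i$ *mobile* if, for some fine element in one of the cubes, its derivative with respect to a constant added to $a$ on that element has modulus at least $h^9$.

**LEMMA 4.1.** *Add independent random constants, uniform on $[0,h]$, to the coefficient on the fine elements of the cubes, and suppose that it remains admissible. With probability $1-o(1)$, every mobile $\sigma_i$ has at most $2\rho$ singular values within distance $h^{23}$ of it, counted with multiplicity.*

*Proof.* The $\sigma_i$ are Lipschitz functions of the added constants, so they are almost surely differentiable. Fix $i$ and all the constants except one, $t$. Let $\Sigma$ be the $h^{23}$-neighborhood of the singular values at $t=0$. Then $|\Sigma|\le2Nh^{23}$.

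Suppose that more than $2\rho$ singular values lie within $h^{23}$ of $\sigma_i(t)$. By Lemma 3.1(iii) and interlacing, the same interval contains a singular value at $t=0$. Hence $\sigma_i(t)\in\Sigma$.

For all but finitely many $\sigma$, the equation $\det(Y_+Y_+^*-\sigma^2)=0$ has $\lessapprox N$ solutions $t$, again by Lemma 3.1(iii). The change of variables formula gives

$$\big|\{t\in[0,h]:\ \sigma_i(t)\in\Sigma,\ |\sigma_i'(t)|\ge h^9\}\big|\lessapprox h^{-9}N|\Sigma|\lesssim h^8.$$

The corresponding probability is $\lessapprox h^7$. Now sum over the at most $h^{-6}$ choices of an index and an element. ∎

Fix an integer $c\ge\max(15,4/\kappa)$, with $\kappa$ as in Proposition 3.2. For small fixed $\delta>0$ put $\vartheta=h^\delta$ and $\theta=\vartheta^6$. We consider levels $y$ with

$$\vartheta^{-c}\le y\le\vartheta^c/h,\qquad\text{and write }m=(hy)^{-d}. \tag{4.1}$$

To measure motion near $y$, define

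$$w(s)=\Big(1+\frac{(s-y)^2}{\vartheta^2y^2}\Big)^{-9L},\qquad\widehat Y=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix},\qquad J(Y,\dot Y)=\operatorname{tr}\big(w(\widehat Y)\widehat{\dot Y}\big).$$

Outside the *window* $|s-y|\le\vartheta y$ we have $w\le h^9$. The eigenvalues of $\widehat Y$ are $\pm s_i(Y)$. The quantity $J$ is the derivative of $\operatorname{tr}W(\widehat Y)$, where $W(s)=\int_{-\infty}^sw$.

**LEMMA 4.2.** *Suppose that each of $Y,\dot Y,Z,\dot Z$ has singular values $s_i\lessapprox h^{-1}i^{-1/d}$. Suppose also that, for some $R\lessapprox\theta^dm$,*

$$s_{R+1}(Y-Z)+s_{R+1}(\dot Y-\dot Z)\lessapprox\theta y.$$

*Then $|J(Y,\dot Y)-J(Z,\dot Z)|\lessapprox\vartheta^5ym$.*

*Proof.* We use $|\operatorname{tr}(UV)|\le\sum_is_i(U)s_i(V)$, together with

$$\sum_{i\le j}h^{-1}i^{-1/d}\lesssim(j/m)^{1-1/d}\,ym. \tag{4.2}$$

Split each of the two differences into a part of rank at most $R$ and a part of norm $\lessapprox\theta y$.

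The matrix $w(\widehat Y)$ is a product of $18L$ contractions $\vartheta y(\widehat Y-y\mp\mathrm i\vartheta y)^{-1}$. By the resolvent identity, the low-rank part of $Y-Z$ changes it by a matrix of rank $\lessapprox R$ and norm at most 1. By (4.2), this changes $J$ by $\lessapprox\theta^{d-1}ym$.

The small part of $Y-Z$ changes $w$ by $\lessapprox\theta/\vartheta$ in norm. Before and after this change, the number of eigenvalues of $w$ exceeding $h^9$ is $\lessapprox m$. The resulting change in $J$ is therefore $\lessapprox(\theta/\vartheta)ym$.

Finally, the two parts of $\dot Y-\dot Z$ contribute $\lessapprox\theta^{d-1}ym$ and $\lessapprox\theta ym$, respectively. ∎

Although the V-cycle is global, $J$ is essentially local.

**LEMMA 4.3.** *Let $\dot a$ be bounded and supported in a cube $Q$. If two admissible coefficients differ by at most $h$ on the $\vartheta$-neighborhood of $Q$, then their values of $J(Y_\pm,\dot Y_\pm)$ differ by $\lessapprox\vartheta^5ym$.*

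*Proof.* We replace $Y_\pm$ by a matrix $Z$ of short range in three steps, each covered by Lemma 4.2.

First replace $Y_\pm$ by $q_\pm(E)$. The differences are $\zeta q_+(E)A^{-1}$ and $-\zeta(A+\zeta)^{-1}q_-(E)$. The two resolvents have singular values $\lesssim i^{-2/d}$. So do their derivatives, because $A^{-1/2}\dot AA^{-1/2}$ is bounded. By (2.6) and Lemma 3.1(i), the differences and their derivatives therefore have $s_i\lessapprox h^{-1}i^{-3/d}$. At $i\asymp\theta^dm$ this bound is of order $y(hy)^2\theta^{-3}\le\theta y$.

Next, by (2.4), a truncated Neumann series of degree $\lessapprox1$ approximates $q_-(E)$ and its derivative to within $h^9$. We pass to Euclidean coordinates by conjugating with $M^{1/2}$. Since $h^{-d}M$ is uniformly well conditioned, $M^{\pm1/2}$ may be replaced, with the same accuracy, by polynomials in $M$ of degree $O(L)$.

Last, replace $E$ by $E^{(j)}$, where $2^j\asymp\theta/(hy)$. By Lemma 3.1(ii), this is a change of rank $\lessapprox\theta^dm$. The same holds for the derivative, which is a limit of difference quotients.

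The resulting matrix $Z$ has range $\lessapprox hy/\theta$. It also satisfies $\|Z\|\lessapprox y/\theta$. To see this, split a vector into pieces supported on cubes whose side is the range. A polynomial in $E^{(j)}$ of the kind used here has energy norm $\lessapprox1$. Apply the inverse inequality to each piece and Friedrichs' inequality to its image, and note that the images have bounded overlap.

The function $w$ is analytic and bounded by $h^{-C}$ in the strip $|\operatorname{Im}s|\le\vartheta y/2$. By Bernstein's approximation theorem, it is within $h^9$ on $[-\|Z\|,\|Z\|]$ of a polynomial of degree $\lessapprox(\theta\vartheta)^{-1}$. We may use the same polynomial for all admissible coefficients. The matrix $\dot Z$ is supported within one range of $Q$. Up to an error $o(1)$, therefore, $J(Z,\dot Z)$ depends only on the coefficient within distance

$$\lessapprox hy\,\theta^{-2}\vartheta^{-1}\le\vartheta^2$$

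of $Q$.

It remains to allow for a change of size $h$ in the coefficient there. By Lemma 3.1(i), this changes $Z$ and $\dot Z$ by $\lessapprox1\le\theta y$ in norm, and Lemma 4.2 applies once more. ∎

**PROPOSITION 4.4.** *Let $\bar a$ be admissible and equal to a constant $a_0\in(0.95,1.05)$ on some cube. Let $\varepsilon>0$. For all small $h$ there is an admissible $a$ with $\|a-\bar a\|_\infty\le\varepsilon$ and the following property. Whenever $y=\max(\sigma,1/\sigma)$ satisfies (4.1), the interval $[(1-4\vartheta)\sigma,(1+4\vartheta)\sigma]$ contains at least*

$$\vartheta^9(hy)^{-d}$$

*of the $\sigma_i$, at mutual distances at least $h^{23}$.*

*Proof.* Consider the levels $y\in(1+\vartheta)^{\mathbb Z}$ that satisfy (4.1), each with both signs $\pm$. There are $O(L/\vartheta)=o(\vartheta^{-d})$ such pairs. We can therefore assign to each pair a cube $Q$ of side $\asymp\vartheta$, in such a way that the $\vartheta$-neighborhoods of the cubes are disjoint and lie in the region where $\bar a=a_0$. Fix $t_0\le\varepsilon/4$ with $a_0(1\pm t_0)\in(0.95,1.05)$.

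For one pair, consider the coefficients $a_{Q,t}$ on all of $\Omega$. At $t=0$, Proposition 3.2 and the choice of $c$ give $\mathcal N(Y_\pm,y/2)\lesssim\vartheta^4m$. At $t=t_0$, Proposition 3.3 gives $\mathcal N(Y_\pm,2y)\gtrapprox\vartheta^3m$. Since $\int w\gtrapprox\vartheta y$ and the tails of $w$ are negligible,

$$\int_0^{t_0}J(Y_\pm,\dot Y_\pm)\,dt=\Big[\operatorname{tr}W(\widehat Y_\pm)\Big]_{t=0}^{t=t_0}\gtrapprox\vartheta^4ym.$$

Here $\dot a=a_0h\chi'1_Q$. Choose $t_Q\in[0,t_0]$ at which the integrand is $\gtrapprox\vartheta^4ym$.

Now set

$$a=\bar a+a_0\sum_Qt_Q\,h\chi'1_Q+a_{\rm r}, \tag{4.3}$$

where $a_{\rm r}$ is a realization of the perturbation in Lemma 4.1. We choose one for which the conclusion of that lemma holds and all $\sigma_i$ are differentiable. By Lemma 4.3, this single coefficient satisfies

$$J(Y_\pm,\dot Y_\pm)\gtrapprox\vartheta^4ym \tag{4.4}$$

for every pair, with the derivative taken in the direction belonging to that pair.

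In terms of the singular values $s_i$ of $Y_\pm$, which are the $\sigma_i$ or their reciprocals,

$$J=\sum_i\big(w(s_i)-w(-s_i)\big)\dot s_i.$$

The terms outside the window sum to $o(1)$. So do the terms that are not mobile, because for these $|\dot\sigma_i|\lesssim h^6$, while $\sigma_i^{-2}\lessapprox h^{-2}$.

Suppose that $n$ terms remain. By Mirsky's inequality for singular values, the sum of any $n$ of the $|\dot s_i|$ is at most $\sum_{i\le n}s_i(\dot Y_\pm)$. Comparing (4.2) with (4.4) gives $(n/m)^{1-1/d}\gtrapprox\vartheta^4$, and hence $n\gtrapprox\vartheta^8m$.

By Lemma 4.1 we can select at least $n/(2\rho)\gtrapprox\vartheta^8m$ of these mobile values at mutual distances at least $h^{23}$. Each interval in the statement contains a window or its reciprocal, so the proposition follows. ∎

## 5. Results.

The following lemma lets us transfer a bound for a polynomial from one scale to a much smaller one.

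**LEMMA 5.1.** *Let $v\ge0$ be continuous and subharmonic, with $v\le\Lambda$ on $|z|\le1$. Divide $[-1,1]$ into cells of length $\xi$, where $1/\xi\ge8$ is an integer. Suppose that every cell, except possibly the two adjacent to $0$, contains an interval of length $\eta\le\xi$ on which $v=0$. Then*

$$v(z)\le C\Lambda\xi\log(1/\eta)\qquad\text{for }|z|\le4\xi,$$

*where $C$ is an absolute constant.*

*Proof.* Let $U_0(z)=\int_{-1}^1\log|z-t|\,dt$. Let $U$ be the corresponding potential of the measure that spreads mass $\xi$ uniformly on each of the given intervals. On the unit disc,

$$|U-U_0|\le e:=C\xi\log(1/\eta).$$

Indeed, the two central cells and the cells within $3\xi$ of $z$ contribute $O(\xi\log(1/\eta))$. Any other cell, at distance $s$ from $z$, contributes $O(\xi^2/s)$.

The function

$$\Phi(z)=U(z)-U_0(z)+e+\pi|\operatorname{Im}z|+\operatorname{Re}z^2$$

is harmonic in the open disc away from the given intervals, since $U_0$ and $\pi|\operatorname{Im}z|$ have the same Laplacian there. It is continuous, and satisfies $\Phi(z)\ge|z|^2$ on the closed disc. The maximum principle gives $v\le\Lambda\Phi$, which proves the lemma. ∎

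**THEOREM 5.2.** *Let $d\in\{2,3\}$, fix $\beta,\alpha,\nu,\omega,l_0$ as in section 2, and let $\tilde K^{-1}$ consist of $k=o(|\log h|)$ V-cycles.*

(a) *Every admissible coefficient satisfies $\iota(a,h)\lesssim h^{-\gamma}|\log h|^2$.*

(b) *For all $\varepsilon,\delta_0>0$ and all sufficiently small $h$, there is an elementwise constant admissible coefficient with $\|a-1\|_\infty\le\varepsilon$ such that*

$$\iota(a,h)>h^{-\gamma+\delta_0}\qquad\text{and}\qquad\|E\|_A\le\eta_0+C\varepsilon.$$

*Here $\eta_0<1$ is any uniform contraction bound for $a\equiv1$, and $C$ is independent of $h$ and $\varepsilon$.*

*In particular, the worst-case number of iterations that either solver needs to gain a factor of two, over admissible coefficients and data, is $h^{-\gamma+o(1)}$.*

*Proof.* Part (a) is Proposition 2.2 with $\Gamma\lesssim L$, by (2.4).

For (b), take $a$ from Proposition 4.4 with $\bar a=1$ and $\delta$ small. We show that $\iota(a,h)>\vartheta^{3c+6}h^{-\gamma}$. This is sufficient because $c$ does not depend on $\delta$.

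Suppose instead that a polynomial $p$ as in the definition of $\iota$ has degree $D\le\vartheta^{3c+6}h^{-\gamma}$. Put

$$G(z)=p(z^2),\qquad\Lambda(r)=\max_{|z|\le r}\log|G(z)|,\qquad r_0=h^{1-\gamma}.$$

We have $(hr_0)^{-d}=h^{-\gamma}=r_0/h$. For every $\sigma\le r_0$ covered by Proposition 4.4, the number of separated singular values near $\sigma$ is therefore at least

$$\vartheta^9\sigma/h. \tag{5.1}$$

At each of them $|G|\le\frac12$. If no solution of $G=\pm\frac34$ lies between two of them, then $|G|\le1$ on an interval of length $h^{23}$.

*The largest scale.* Near $r_0$, the number (5.1) exceeds $4D+1$, so such an interval exists. Chebyshev's bound for the growth of a polynomial then gives

$$\Lambda(4r_0)\lesssim LD\le L\vartheta^{3c+6}r_0/h. \tag{5.2}$$

*Descent through the scales.* Let $\xi=1/\lfloor1/(8\vartheta)\rfloor$ and $r_i=\xi^ir_0$. Let $i_*$ be the last index with $r_i\ge\vartheta^{-c}h$. Then $i_*\le3/\delta$ for small $h$. We claim that

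$$\Lambda(4r_i)\le\vartheta^{c+2}r_i/h\qquad(0\le i\le i_*). \tag{5.3}$$

Assume (5.3) up to an index $i<i_*$. Since $G(0)=1$, Jensen's formula bounds the number of solutions of $G=\pm\frac34$ in $[-r_i,r_i]$ by

$$C(1+\vartheta^{c+2}r_i/h).$$

Suppose first that $[r_{i+1},r_i]$ does not meet $[\vartheta^c,\vartheta^{-c}]$. Divide it into cells of length $\xi r_i$. By (5.1), each cell contains at least $\vartheta^{10}r_i/h$ separated singular values. This is much larger than the number of solutions, because $r_i/h\ge\vartheta^{-c}$ and $c\ge15$. Every cell therefore contains an interval of length $h^{23}$ on which $|G|\le1$. Since $G$ is even, Lemma 5.1 applies to $\log^+|G(r_iz)|$ and gives

$$\Lambda(4r_{i+1})\le CL\,\xi\,\Lambda(4r_i).$$

There are at most $2c+3$ remaining indices. For these we use $\Lambda(4r_{i+1})\le\Lambda(4r_i)$. Over all steps, the ratio $\Lambda(4r_i)/r_i$ thus grows from (5.2) by at most $(CL)^{3/\delta}\xi^{-(2c+3)}$. Together with the factor $CL$ in (5.2), this is less than $\vartheta^{-2c-4}$ for small $h$. This closes the induction and proves (5.3).

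*The smallest scale.* We have $r_{i_*}\le\vartheta^{-c-1}h$, so $|G|\le e^\vartheta$ on $|z|\le4r_{i_*}$. Since $G(0)=1$, the Schwarz–Pick lemma gives $G=1+O(\vartheta)$ on $|z|\le2r_{i_*}$. But Proposition 4.4, with $\sigma=\vartheta^{-c}h$, places a singular value in this disc, and there $|G|\le\frac12$. This contradiction proves the lower bound.

*The state equation.* In (4.3) we have $h\chi'1_Q=h\,\partial_1(\chi1_Q)$. Integrate by parts on each element of level $l$, and use inverse estimates for the polynomial $|\nabla v|^2$. This gives

$$\Big|\int(a-1)|\nabla v|^2\Big|\le C\Big(\varepsilon\frac h{h_l}+h\Big)\int|\nabla v|^2\qquad\forall v\in V_l.$$

The factors on the right sum to $O(\varepsilon+Lh)$ over the levels. Lemma 3.1(i), applied along the segment from $1$ to $a$, yields $\|E\|_A\le\eta_0+C\varepsilon$ for small $h$.

The last assertion of the theorem follows from Lemma 2.1 and Proposition 2.2. ∎

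**COROLLARY 5.3.** *Under the assumptions of Theorem 5.2, let $\mathcal C$ be the set of admissible coefficients in $C(\overline\Omega)$, with the maximum norm. For every $a$ in a dense $G_\delta$ subset of $\mathcal C$,*

$$\limsup_{h\to0}\frac{\log\iota(a,h)}{\log(1/h)}=\frac{2d}{d+1}.$$

*Proof.* Let $\mathcal U_j$ consist of those $a\in\mathcal C$ for which $\iota(a,h)>h^{-\gamma+1/j}$ on some level $L\ge j$. On a fixed mesh the eigenvalues depend continuously on $a$ in $L_1$. So does the value of the polynomial minimax problem of any given degree, since the eigenvalues stay away from zero. Hence $\mathcal U_j$ is open.

The functions $\bar a\in\mathcal C$ that take values in $(0.95,1.05)$ and are constant on some cube are dense. The lower bound in Theorem 5.2 used only Proposition 4.4, so it holds for a coefficient (4.3) arbitrarily close to any such $\bar a$. Mollifying $a-\bar a$ on a sufficiently small scale preserves both this closeness and the lower bound. Thus $\mathcal U_j$ is dense.

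Baire's theorem and Theorem 5.2(a) complete the proof. ∎

*Remark* 5.4. For the coefficients of Theorem 5.2(b), with $\varepsilon$ small, the condition $k=o(|\log h|)$ is sharp. Indeed $\|E^k\|\lesssim h^{-1}(\eta_0+C\varepsilon)^k$, which is at most $\frac12$ once $k\ge C|\log h|$. The iteration count is then bounded, by (2.5). This is the criterion of Braess and Peisker [4].

*Remark* 5.5. The control problems themselves are not hard. The block diagonal preconditioner of Zulehner [16] uses $K+(2\beta)^{-1/2}M$ without squaring it, so it requires only spectral equivalence. With the same coefficients and the same V-cycle, it gives an iteration count independent of $h$.

## 6. Conclusion.

For diffusion equations with rough coefficients, an optimal preconditioner for the state equation guarantees about $h^{-4/3}$ iterations in two dimensions and $h^{-3/2}$ in three when it is used in squared form. Neither exponent can be improved, even for the standard V-cycle and arbitrarily small contrast. Preconditioners that are all mesh independent with exact inner solves can therefore differ by a power of $h$ once those solves are replaced by multigrid.

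The results are asymptotic, and the proof gives no useful estimate of the mesh size at which the growth begins. The corresponding exponents for Hölder coefficients, for Poisson's equation on domains with reentrant edges, and for algebraic multigrid are not determined here.
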